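# Latent position matrices in arbitrary dimension: a dimension-free optimal rate in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe a noisy $n\times n$ matrix whose mean entries are an unknown non-increasing function of the distances between $n$ hidden points. For points on a segment this is a seriation model, in which Berenfeld, Carpentier and Verzelen identified $n^{3/4}$ as the Frobenius rate of polynomial-time methods. In dimension $d$, spectral thresholding guarantees $n^{1-1/(2d+2)}$, which approaches the trivial rate as $d$ grows. We prove that the exponent $3/4$ is attainable in every dimension. One polynomial-time algorithm, whose only input is the data, estimates the matrix at rate $n^{3/4+o(1)}$ on every convex body and every compact smooth Riemannian manifold. The bound is uniform over sampling densities bounded above and below, and over all monotone links whose range stays below a geometric threshold. The link may jump, mix many scales and depend on $n$. On each of these spaces, low-degree polynomials cannot improve the exponent, although the minimax rate is $n^{1/2}$ up to a logarithmic factor.

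## 1 Introduction

### 1.1 Context and motivation

Latent position models explain the interactions between $n$ objects by placing the objects in a hidden space, where interaction decays with distance [9]. One observes $Y=X+E$, where $E$ is noise and $X_{ij}$ is a non-increasing function $\varphi$ of the distance between hidden points $V_i$ and $V_j$. Random geometric graphs are the standard example.

On a segment, $X$ is a permuted Robinson matrix. Berenfeld, Carpentier and Verzelen [2] studied this case with no regularity assumption on $\varphi$. They gave a polynomial-time seriation method with Frobenius risk $n^{3/4}$, up to logarithms, and a matching low-degree lower bound. Without computational constraints the risk is about $n^{1/2}$.

Their method uses the order of the line: deleting a neighborhood of a point leaves a left part and a right part. This has no counterpart in dimension $d\ge2$, where the exponents of the available general methods deteriorate with $d$. We ask whether efficient estimation really suffers from this curse of dimensionality, and show that it does not. Since there is no ordering of the objects to recover, our target is $X$ itself.

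### 1.2 Related works

**Noisy seriation.** Even, Giraud and Verzelen [7] extended the lower bound of [2] to band matrices under a uniform permutation. Under bi-Lipschitz conditions the computational gap disappears [13]. These results are one-dimensional.

**Spectral denoising.** Singular value thresholding [5, 19] has squared error of order $nq$ plus the squared error of the best rank-$q$ approximation of $X$. Cutting the latent space into cells of diameter $h$ gives rank $h^{-d}$ and, for any monotone link, squared error $n^2h$. The resulting Frobenius rate is $n^{1-1/(2d+2)}$. It equals $n^{3/4}$ on the line and $n^{5/6}$ in the plane. To our knowledge, it is the best previous polynomial-time guarantee for general monotone links.

**Recovery of latent distances.** Araya and De Castro [1] treat uniform points on a sphere, and Dani et al. [6] treat geometric graphs without spurious edges. Unknown manifolds are studied by Huang, Jiradilok and Mossel [10, 11, 12] and by Fefferman, Marty and Ren [8]. For links that are bi-Lipschitz near zero, [12] recovers distances with uniform error $n^{-2/(d+5)}$, up to logarithms. That result uses a stronger loss and less smoothness of the metric than ours, so it does not follow from our theorem. Its assumption excludes step functions, which are the source of the computational gap studied here.

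**Single-index models.** The Isotron [15, 14] learns an unknown monotone Lipschitz function of a linear form by perceptron updates. Noisy halfspaces with margin $\gamma$ can be learned to accuracy $\epsilon$ from about $(\gamma\epsilon)^{-2}$ samples; see [4] and its references. Our grouping routine is inspired by both lines of work.

### 1.3 Contributions

1. Our main result is an algorithm, `LARCH`, with risk $n^{3/4+o(1)}$ in every fixed dimension (Theorem 3). It knows neither the latent space, nor its dimension, nor the density, nor the link. The exponent of its running time is an absolute constant.
2. On every space in our model, polynomials of degree $D$ have worst-case risk at least of order $n^{3/4}/D^2$ (Theorem 5). This adapts the argument of [2].
3. On every such space, the minimax risk is between $\sqrt n$ and $\sqrt{n\log n}$, up to constants (Theorem 6). In the low-degree framework, the gap therefore has the same exponents in all dimensions.

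The idea is to sort the *entries* of the matrix instead of its rows. Average a row against a smooth bump in the latent space. The result is a smooth function of the row's position, however rough the link is, and $d$ such averages form local coordinates. On a small block of the matrix, the latent distance is therefore close to a polynomial in the two observed rows. The block becomes a single-index model with observable features. We never need to find the bumps or the coordinates. Their existence ensures that a perceptron can arrange the entries in groups with nearly equal means, and we average within the groups.

Several ingredients come from elsewhere. Row distances and packings are used in [2], and inner products with third rows in [20]. Averages over clusters serve as local coordinates in [10, 11]. We also use shortest paths as in Isomap [18], well-separated pairs as in [3], and the regret calculation of [21].

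### 1.4 Organization of the paper

Section 2 defines the model. Section 3 presents the algorithm and its risk. Sections 4 and 5 contain the computational and information-theoretic bounds, and Section 6 discusses limitations. The proofs are in the appendices.

**Notation.** We write $|xy|$ for the geodesic distance and $B(x,r)$ for a closed ball. For symmetric matrices, $\|X\|_F^2=\sum_{i<j}X_{ij}^2$. The positive constants $c,C$ may change between lines. They depend on the quantities $(M,\Omega,r_0,\kappa)$ below, but never on $n$, the link or the density. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ when also $b\lesssim a$.

## 2 Statistical model

Let $M$ be a complete, connected, smooth Riemannian manifold of dimension $d$, and let $\Omega\subset M$ be compact. Fix $r_0>0$ smaller than the injectivity radius of $M$ at every point of $\Omega$. The positions $V_1,\dots,V_n$ are i.i.d. with law $\mu$ on $\Omega$. We observe the symmetric matrix
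$$
Y_{ij}=X_{ij}+E_{ij},\qquad X_{ij}=\varphi(t_{ij}),\qquad t_{ij}=|V_iV_j|\qquad(i\ne j),
$$
with $Y_{ii}=0$. Given the positions, the variables $(E_{ij})_{i<j}$ are independent and satisfy $\mathbb E e^{sE_{ij}}\le e^{s^2/2}$ for all real $s$. This covers standard Gaussian noise and Bernoulli edges.

**Assumption 1.** For some $\kappa\ge2$:

(i) $\mu$ has a density $f$ with $1/\kappa\le f\le\kappa$ on $\Omega$;

(ii) any $x,y\in\Omega$ are joined within $\Omega$ by a path of length at most $\kappa|xy|$;

(iii) for $x\in\Omega$ and $0<t\le r_0$, there is a point $o$ with $|xo|=t$ and $B(o,t/\kappa)\subset\Omega$.

Conditions (ii) and (iii) hold when $\Omega=M$ is compact. They also hold for any convex body in $\mathbb R^d$ and any $r_0$ below its circumradius. For $[0,1]^d$ this means $r_0<\sqrt d/2$.

**The links.** Let $\mathcal L$ be the class of non-increasing functions $\varphi:[0,\infty)\to[0,1]$ that satisfy one of two conditions:

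(a) $\varphi$ is constant on $[r_0,\infty)$;

(b) $M=\mathbb R^d$ and $\varphi$ is $\kappa\lambda_0$-Lipschitz on $[r_0,\operatorname{diam}\Omega]$, where $\lambda_0=\varphi(r_0/2)-\varphi(r_0)$.

No regularity is required on $[0,r_0]$. For a suitable $\kappa$, condition (b) admits all convex links and Gaussian links of every bandwidth.

The risk of an estimator is $\mathcal R(\widehat X)=(\mathbb E\|\widehat X-X\|_F^2)^{1/2}$.

## 3 Computational methods

### 3.1 A generic grouping algorithm

Let $S$ be a set of $N$ entries. Each $p\in S$ carries an observation $Y_p=X_p+E_p$ and a known feature vector $\Phi_p$ of norm at most one. For a partition $\mathcal G$ of $S$, put
$$
\operatorname{Bias}(\mathcal G)=\sum_{G\in\mathcal G}\sum_{p\in G}(X_p-\bar X_G)^2,
$$
where $\bar X_G$ is the mean over $G$.

**Procedure `GROUP`$(S,\Phi,b)$.** Start with $w=0$ and all entries unread. While at least $b$ entries are unread:

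1. Sort the unread entries by their scores $\langle w,\Phi_p\rangle$. Form a group $G$ from the $b$ consecutive entries whose scores span the shortest interval.
2. Read $(Y_p)_{p\in G}$ and compute $\gamma_G=\sum_{p\in G}(Y_p-\bar Y_G)\Phi_p$.
3. Replace $w$ by the projection of $w+b^{-2}\gamma_G$ onto the unit ball.

Any remaining entries form a last group.

Each group is chosen before its noise is seen. Its members have almost equal scores, so comparing them requires no estimate of the link.

**Proposition 2.** *Let $X_p,\Phi_p$ be deterministic, and let the $E_p$ be independent and centered with variance at most one. Suppose that $X_p=u(z_p)$ for a non-decreasing $u:\mathbb R\to[0,1]$. Suppose also that, for some $\|w^*\|\le1$,*
$$
|z_p-\langle w^*,\Phi_p\rangle|\le\delta_p,\qquad \delta_p\ge\delta\ge2/b .
$$
*Then `GROUP` returns at most $N/b+1$ groups, and*
$$
\mathbb E\operatorname{Bias}(\mathcal G)\le b+\frac4\delta\Big(b^2+\frac N{b^2}+b\log(eN)+3\sum_{p\in S}\delta_p\big[u(z_p+3\delta_p)-u(z_p-3\delta_p)\big]\Big).
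$$

### 3.2 The estimator `LARCH`

The name stands for Local Averaging over Ranked CHunks. Split $[n]$ into three nearly equal parts. Each part in turn serves as the set $A$ of *anchors*, and we estimate the pairs within $T=[n]\setminus A$. Every pair is estimated at least once, and we keep its first estimate.

The following steps are run for every power of two $\rho\in[1/n,n]$ and every integer $1\le L\le\log n$.

**Step 1: a neighborhood graph.** For $i\ne j$ in $[n]$, let $\Gamma_{ij}=|A|^{-1}\sum_{a\in A}Y_{ia}Y_{ja}$. Start from the complete graph on $[n]$ and $R=1$. While $R\ge32\rho$, simultaneously delete every edge $ij$ such that
$$
\Gamma_{ii'}-\Gamma_{ij'}-\Gamma_{ji'}+\Gamma_{jj'}>4\rho R \tag{1}
$$
for some neighbor $i'\ne j$ of $i$ and some neighbor $j'\ne i$ of $j$, and then halve $R$. Call the result $H_\rho$. Discard $\rho$ if $H_\rho$ is disconnected. Otherwise, let $\hat t$ be its shortest-path distance.

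**Step 2: tiles.** Put $g=\lceil n^{2/L}\rceil$. The pairs in $T$ with $\hat t_{ij}<g$ form the *central tile*. For each $\ell=1,2,4,\dots$, take a maximal set of centers in $T$ at mutual $\hat t$-distance greater than $\ell$. Partition $T$ into cells by assigning each point to a center within distance $\ell$. Each unordered pair of distinct cells $I,J$ defines an *ordinary tile* of level $\ell$,
$$
S=\{(i,j)\in I\times J:\ g\ell\le\hat t_{ij}<2g\ell\},
$$
if this set is nonempty. The tiles partition the pairs in $T$.

**Step 3: candidate partitions.** The central tile has one candidate partition, made of a single group. In an ordinary tile, enumerate:

- nonempty sets $K,K'$, each the intersection of $A$ with a $\hat t$-ball;
- multiples $\theta\in[0,1]$ and $\Lambda\in(0,1]$ of $1/n$;
- group sizes $b\in[n]$.

For each choice, find $Z\in[0,1]^{I\times K}$ that minimizes $\|\theta\mathbf 1\mathbf 1^\top+\Lambda Z-Y_{I\times K}\|_{\rm op}$ up to an additive error of one. Put $\psi_i=Z_i/\sqrt{|K|}$ for $i\in I$. Define $\psi'_j$ for $j\in J$ in the same way, using $K'$. The candidate is the output of `GROUP`$(S,\Phi,b)$ with
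$$
\Phi_{ij}=\big(3^{-1/2}(1,\psi_i,\psi'_j)\big)^{\otimes L}.
$$

**Selection.** Choose $\rho$, $L$ and one candidate in each tile so that the resulting partition minimizes
$$
\operatorname{Crit}(\mathcal G)=\sum_{G\in\mathcal G}\sum_{p\in G}(Y_p-\bar Y_G)^2+|\mathcal G|\log^2n .
$$
Estimate each entry by the mean of $Y$ over its group, clipped to $[0,1]$.

For fixed $(\rho,L)$, the minimization separates over tiles. There are $O(n^9\log^2n)$ candidates in all, and each $Z$ comes from a semidefinite program. The tensors are never formed, because `GROUP` only needs the inner products
$$
\langle\Phi_{ij},\Phi_{i'j'}\rangle=3^{-L}\big(1+\langle\psi_i,\psi_{i'}\rangle+\langle\psi'_j,\psi'_{j'}\rangle\big)^L .
$$
The running time is thus polynomial, with an absolute exponent.

### 3.3 The dimension-free risk bound

**Theorem 3.** *Under Assumption 1, for every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $(M,\Omega,r_0,\kappa,\varepsilon)$, such that for all $n\ge3$ the output of `LARCH` satisfies*
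$$
\sup_{\varphi\in\mathcal L}\mathcal R(\widehat X)\le C_\varepsilon\, n^{3/4+\varepsilon}.
$$

The proof is in Appendix B. To see why $d$ drops out, ignore factors $n^{o(1)}$. Consider a tile at latent distance $t$ on which $\varphi$ has a jump of order one, and put $k=nt^d$. The tile has about $k^2$ entries, and its features encode distances with relative precision $\delta=k^{-1/2}$. With $b=\sqrt k$, three costs balance:

- about $k^2\delta$ entries are too close to the jump to be resolved;
- learning the scores costs $b^2/\delta$;
- averaging the noise costs $k^2/b$.

Each equals $k^{3/2}$. There are about $n/k$ tiles at this scale, for a total of $n\sqrt k\lesssim n^{3/2}$.

**Remark 4.** Take a geometric graph of any radius $r<r_0$, and flip each pair independently with a common probability at most $1/3$. Thresholding $\widehat X$ at $1/2$ restores the graph up to $n^{3/2+o(1)}$ wrong pairs in expectation, since each wrong pair adds at least $1/36$ to the squared error. Theorem 3 also yields a seriation of the pairs. Listed by decreasing $\widehat X_{ij}$, the entries of $X$ are within $\|\widehat X-X\|_F$ of a monotone sequence.

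## 4 Computational lower bound

Let $\mathrm{MMSE}_{\le D}$ be the infimum of $\mathcal R(\widehat X)^2$ over estimators whose entries are polynomials of degree at most $D$ in $Y$. The coefficients may depend on $M$, $\mu$ and $\varphi$.

**Theorem 5.** *Suppose that Assumption 1 holds, the noise is standard Gaussian and $n\ge C$. For $D\ge1$, take $\varphi=\frac1{2(D+2)^2}\mathbf 1_{[0,r]}$ with $r=cn^{-1/(2d)}$. Then*
$$
\mathrm{MMSE}_{\le D}\gtrsim n^{3/2}/D^4 .
$$

Degree $n^{o(1)}$ therefore cannot improve the exponent in Theorem 3. As in [2, 16, 17], this is evidence of computational hardness, and is not an unconditional bound for all polynomial-time algorithms.

## 5 Information-theoretic bounds

**Theorem 6.** *Under Assumption 1, an estimator that knows $(M,\Omega)$ achieves $\sup_{\varphi\in\mathcal L}\mathcal R(\widehat X)\lesssim\sqrt{n\log n}$. For standard Gaussian noise and $n\ge C$, every estimator satisfies $\sup_{\varphi\in\mathcal L}\mathcal R(\widehat X)\gtrsim\sqrt n$.*

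The upper bound uses exhaustive least squares, as in [2].

## 6 Discussion

**Range of the link.** We do not cover arbitrary behavior of $\varphi$ beyond $r_0$. On a manifold, the distance stops being smooth at the cut locus. In a convex body, a large sphere may meet the domain in a very thin set. Both affect the local coordinates in our proof.

**Losses.** The factor $n^{o(1)}$ comes from the localization and from a Taylor expansion of high order. We do not know whether it can be made polylogarithmic. The constants and the running time are large, and the algorithm is meant to establish the rate.

**Embeddings.** `LARCH` estimates $X$ without returning positions. Finding a Euclidean configuration and a monotone link that achieve the same risk in polynomial time remains open.

## 7 Conclusion

The rate $n^{3/4}$ found in [2] for seriation persists for monotone latent position models in every fixed dimension. It is attained without knowledge of the geometry, and low-degree polynomials cannot beat it even with that knowledge. A natural next question is whether it survives for arbitrary point configurations, with no lower bound on the density.

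## A Conventions and probabilistic bounds

In Appendices A and B, fix the anchor set $A$ and an integer $L\ge10d$. Constants may also depend on $L$. Put
$$
m=\lceil n^{1/L^2}\rceil,\quad g=\lceil n^{2/L}\rceil,\quad h_0=mn^{-1/d},\quad \epsilon_n=n^{-1/2}\log n,\quad \beta=m^{(2d+11)L}.
$$
We take $n$ larger than a constant, since Theorem 3 is trivial otherwise. Then $L\le\log n$, the number $m$ exceeds any fixed power of $\log n$, and $Cm^8\le n^{1/L}$. We make $\varphi$ constant beyond $\operatorname{diam}\Omega$, which does not change the model.

Choose $r_0<r_1<r_2$ so that the injectivity radius exceeds $r_2$ on a compact neighborhood of $\Omega$, and $r_1\le r_0+r_0/(2\kappa)$. Sliding $o$ away from $x$ extends Assumption 1(iii) to all $t\le r_1$, with a ball of radius $ct$. Assumption 1, polar coordinates and compactness give two facts.

**(G1)** For $x\in\Omega$ and $r\le\operatorname{diam}\Omega$, we have $\mu(B(x,r))\asymp r^d$. The variable $|xV_1|$ has a density bounded by $Cr^{d-1}$.

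**(G2)** For $x$ near $\Omega$, the maps $(x,\xi)\mapsto\exp_x\xi$ and $(x,y)\mapsto\log_xy$ have bounded derivatives of each fixed order when $\|\xi\|\le r_2$ and $|xy|\le r_2$. Since $|xy|=\|\log_xy\|$, the derivatives of order $j\ge1$ of the distance are $O(|xy|^{1-j})$ in this range. Its gradient in $x$ is $-\log_xy/|xy|$. In $\mathbb R^d$ this holds at all positive distances.

Write $\varphi_x(v)=\varphi(|xv|)$. Let $\mathcal F$ be generated by the positions and the entries of $Y$ with an index in $A$. The graphs, tiles and features are $\mathcal F$-measurable. Given $\mathcal F$, the noise variables within $T$ remain independent and subgaussian.

**Lemma 7.** *The following hold on an $\mathcal F$-measurable event $\mathcal A$ of probability at least $1-n^{-2}$.*

*(E1) $|\Gamma_{ij}-\langle\varphi_{V_i},\varphi_{V_j}\rangle_{L^2(\mu)}|\le\epsilon_n$ for all $i\ne j$.*

*(E2) Every ball $B(x,h_0/4)$ with $x\in\Omega$ contains at least three anchor positions.*

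*(E3) $\#\{j:r\le t_{ij}\le r'\}\lesssim n(r')^{d-1}(r'-r)+\log n$ for all $i$ and $0\le r\le r'$.*

*(E4) $\|E_{I\times K}\|_{\rm op}\lesssim\sqrt{(|I|+|K|)\log n}$ for all $I\subset T$ and $K\subset A$.*

*Proof.* For (E1), condition on the positions and apply Bernstein's inequality to the subexponential variables $Y_{ia}Y_{ja}$, $a\notin\{i,j\}$. Then condition on $V_i,V_j$ and apply Hoeffding's inequality to $X_{ia}X_{ja}$.

For (E2), take an $h_0/8$-net of size at most $Cn$. Each ball of radius $h_0/8$ contains at least $cm^d$ anchors in expectation, so Chernoff's bound applies.

For (E3), condition on $V_i$ and cut the law of $t_{ij}$ into $n$ intervals of equal mass. Apply Chernoff's bound to every union of consecutive intervals, and use (G1).

For (E4), the usual net argument gives $\mathbb P(\|E_{I\times K}\|_{\rm op}>2s)\le9^{|I|+|K|}e^{-s^2/2}$. There are at most $n^{|I|+|K|}$ pairs of sets with given sizes. Union bounds complete the proof. ∎

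Define $\operatorname{Cost}(\mathcal G)=\operatorname{Bias}(\mathcal G)+|\mathcal G|\log^2n$.

**Lemma 8 (selection).** *With probability at least $1-n^{-2}$, the squared error of the selected estimator on the pairs in $T$ is at most $3\operatorname{Cost}(\mathcal G)$, for every partition $\mathcal G$ considered in the selection step.*

*Proof.* Condition on $\mathcal F$. Fix a tile and a candidate, and let $\Pi$ average over its groups. Each group is determined before its entries are read. A $1$-subgaussian variable $\xi$ satisfies $\mathbb Ee^{\xi^2/4}\le\sqrt2$. Conditioning group by group therefore shows that
$$
\exp\big(\pm\tfrac12\langle X-\Pi X,E\rangle-\tfrac18\operatorname{Bias}\big)
\quad\text{and}\quad
2^{-|\mathcal G|/2}\exp\big(\tfrac14\|\Pi E\|^2\big)
$$
have expectation at most one. There are at most $n^{10}$ candidates over all tiles. With the stated probability, all of them satisfy
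$$
|\langle X-\Pi X,E\rangle|\le\tfrac14\operatorname{Bias}+26\log n,\qquad \|\Pi E\|^2\le2|\mathcal G|+52\log n .
$$
Hence $\operatorname{Crit}-\|E\|^2=\operatorname{Cost}+2\langle X-\Pi X,E\rangle-\|\Pi E\|^2$ lies between $\frac12\operatorname{Cost}$ and $\frac32\operatorname{Cost}$. Also, $\|\Pi Y-X\|^2=\operatorname{Bias}+\|\Pi E\|^2\le\operatorname{Cost}$.

These inequalities add over tiles, and the total of $\|E\|^2$ is the same for every tiling. The selected partition thus costs at most three times any other. Clipping only reduces the error. ∎

## B Proofs of Section 3

### B.1 Proof of Proposition 2

Consider a full group $G$, chosen with the current vector $w$. Put $\Delta_G=b^{-1}\sum_{p,q\in G}|X_p-X_q|$. Since $X_p\in[0,1]$,
$$
\sum_{p\in G}(X_p-\bar X_G)^2\le\Delta_G\le b .
$$
Given the past, $\gamma_G=\sum_{p\in G}Y_p(\Phi_p-\bar\Phi_G)$ has mean
$$
\bar\gamma_G=\frac1{2b}\sum_{p,q\in G}(X_p-X_q)(\Phi_p-\Phi_q).
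$$
Its conditional second moment is at most $\Delta_G^2+b\le b\Delta_G+b$.

Write $\operatorname{osc}_p=u(z_p+3\delta_p)-u(z_p-3\delta_p)$, and take $p,q$ with $\delta_p\ge\delta_q$. By monotonicity,
$$
(X_p-X_q)\langle w^*,\Phi_p-\Phi_q\rangle\ge|X_p-X_q|\,(|z_p-z_q|-2\delta_p).
$$
If $|z_p-z_q|\ge3\delta_p$, the right side is at least $\delta|X_p-X_q|$. Otherwise $|X_p-X_q|\le\operatorname{osc}_p$, and the right side is at least $\delta|X_p-X_q|-3\delta_p\operatorname{osc}_p$. Summing over $p,q$ gives
$$
\langle w^*,\bar\gamma_G\rangle\ge\frac\delta2\Delta_G-3\sum_{p\in G}\delta_p\operatorname{osc}_p. \tag{2}
$$

Let $j$ be the number of full groups still to be formed, including $G$. The sorted scores lie in $[-1,1]$ and contain $j$ disjoint runs of length $b$. So the scores in $G$ span at most $2/j$, and
$$
\langle w,\bar\gamma_G\rangle\le b/j. \tag{3}
$$

The next iterate $w^+$ satisfies
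$$
\|w^+-w^*\|^2\le\|w-w^*\|^2-2b^{-2}\langle\gamma_G,w^*-w\rangle+b^{-4}\|\gamma_G\|^2 .
$$
Summing over the full groups and taking expectations,
$$
\mathbb E\sum_G\langle\bar\gamma_G,w^*-w\rangle\le\frac{b^2}2+\frac N{2b^2}+\frac1{2b}\mathbb E\sum_G\Delta_G .
$$
Insert (2) and (3), and use $\delta/2-1/(2b)\ge\delta/4$. This bounds $\mathbb E\sum_G\Delta_G$ as required. The last group adds at most $b$ to the bias. ∎

### B.2 Row distances and latent distances

Define
$$
\mathcal D(x,y)=\|\varphi_x-\varphi_y\|_{L^2(\mu)},\qquad
\omega(h)=\int_0^\infty\big(\varphi(t)-\varphi(t+h)\big)^2t^{d-1}\,dt .
$$
The function $\omega$ is non-decreasing and bounded. For every integer $q\ge1$,
$$
\omega(qh)\le q^2\omega(h),\qquad \omega(h)\le\frac{2^d}q\,\omega(qh)+(2qh)^d. \tag{4}
$$
To see this, write an increment over $qh$ as a sum of $q$ nonnegative increments over $h$. Cauchy–Schwarz gives the first inequality. For the second, bound the square of the sum below by the sum of the squares. On $t\ge2qh$, a shift by at most $qh$ reduces $t^{d-1}$ by a factor of at most $2^d$. The range $t<2qh$ contributes at most $(2qh)^d$ to $\omega(h)$.

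**Lemma 9.** *For all $x,y\in\Omega$, $\mathcal D(x,y)^2\asymp\omega(|xy|)$.*

*Proof.* Let $h=|xy|>0$. With $t=\min(|xv|,|yv|)$, we have $|\varphi_x(v)-\varphi_y(v)|\le\varphi(t)-\varphi(t+h)$. The upper bound follows from (G1).

For the lower bound, fix $0<t\le r_0$. Let $U_t$ be the set of $v\in\Omega$ such that
$$
t/2\le|xv|\le2t,\qquad \min(|xv|,|yv|)\le t,\qquad \max(|xv|,|yv|)\ge t+c_0h .
$$
We claim that, for a small constant $c_0$,
$$
\mu(U_t)\gtrsim t^{d-1}\min(h,t). \tag{5}
$$
Take $o$ from Assumption 1(iii). Every point of $B(o,t/\kappa)$ satisfies the first constraint.

*Case 1: $h\le c_1t$, with $c_1$ chosen below.* Write $y=\exp_x(he)$ with $\|e\|=1$. There is a cap of unit vectors $\vartheta$, of constant radius, such that $v=\exp_x(r\vartheta)\in B(o,t/\kappa)$ whenever $|r-t|\le ct$. On a part of this cap of measure at least $c$, the product $\langle e,\vartheta\rangle$ has constant sign and modulus at least some $c_2>0$. By (G2),
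$$
|yv|=r-h\langle e,\vartheta\rangle+O(h^2/t).
$$
Choose $c_1$ so small that $h\le ct$ and the remainder is at most $c_2h/2$. For the negative sign, take $r\in[t-c_2h/4,t]$. For the positive sign, take $r\in[t+c_2h/4,t+c_2h/2]$. These points lie in $U_t$ and have measure at least $ct^{d-1}h$.

*Case 2: $h\ge4t$.* The points of $B(o,t/\kappa)\cap B(x,t)$ satisfy $|yv|\ge t+h/2$ and have measure at least $ct^d$.

*Case 3: $c_1t<h<4t$.* It suffices to find $v\in B(o,t/(2\kappa))$ for which one of $|xv|,|yv|$ is at most $t-ct$ and the other at least $t+ct$. A ball of radius $c't$ around $v$ then proves (5).

Let $c_3$ be a small constant. If $\big||yo|-t\big|\ge c_3t$, slide $o$ by $c_3t/2$ along the geodesic from $x$. Move towards $x$ if $|yo|>t$, and away from $x$ otherwise.

If $\big||yo|-t\big|<c_3t$, let $\vartheta,\vartheta'$ be the unit vectors at $o$ pointing to $x,y$. Since $\exp_o$ is Lipschitz, $c_1t\le Ct(\|\vartheta-\vartheta'\|+c_3)$. Hence $\|\vartheta-\vartheta'\|\ge c_4$, where $c_4$ does not depend on the small constant $c_3$. Move from $o$ by $c_5t$ in the direction $\vartheta-\vartheta'$. By (G2),
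$$
|xv|\le t-(c_4c_5/2-Cc_5^2)t,\qquad |yv|\ge t+(c_4c_5/2-Cc_5^2-c_3)t .
$$
Choosing first $c_5$ and then $c_3$ small proves (5).

On $U_t$ we have $|\varphi_x-\varphi_y|\ge\varphi(t)-\varphi(t+c_0h)$. For fixed $v$, the set $\{t:v\in U_t\}$ lies in an interval of length $h$, and also in $[|xv|/2,2|xv|]$. Its measure under $dt/\min(h,t)$ is at most $1+\log4$. By (5) and Fubini's theorem,
$$
\int_0^{r_0}\big(\varphi(t)-\varphi(t+c_0h)\big)^2t^{d-1}dt\lesssim\mathcal D(x,y)^2. \tag{6}
$$

For links of type (a), the left side is $\omega(c_0h)$. For type (b), the missing part of the integral is $O(\lambda_0^2h^2)$. We may assume $c_0h\le r_0/4$, and then
$$
\int_{r_0/4}^{r_0}\big(\varphi(t)-\varphi(t+c_0h)\big)dt\ge c_0h\lambda_0 .
$$
By Cauchy–Schwarz, the left side of (6) is at least $c\lambda_0^2h^2$. In both cases $\omega(c_0h)\lesssim\mathcal D(x,y)^2$, and (4) concludes the proof. ∎

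### B.3 The neighborhood graph and the tiles

**Lemma 10.** *There are a deterministic $h\ge h_0$ and a value $\rho$ in the grid such that either $h=h_0$ or $\omega(h)\lesssim\epsilon_n$, and, on $\mathcal A$, the graph $H_\rho$ is connected with*
$$
\frac{t_{ij}}{mh}\le\hat t_{ij}\le1+\frac{Ct_{ij}}h\qquad\text{for all }i,j. \tag{7}
$$

*Proof.* *Choice of scale.* Put $h_q=m^qh_0$, and let $C_*$ be a large constant. Let $q$ be the first index such that
$$
\omega(h_{q+1})\ge C_*(\omega(h_q)+\epsilon_n)\quad\text{or}\quad h_{q+1}\ge\operatorname{diam}\Omega. \tag{8}
$$
Set $h=h_q$, and note that $q\le L^2$. If $q\ge1$, then (8) fails at index zero, so (4) gives
$$
\omega(h_0)\le\frac{2^dC_*}m(\omega(h_0)+\epsilon_n)+\frac{(2m^2)^d}n .
$$
Thus $\omega(h_0)\lesssim\epsilon_n$. The failure of (8) at all indices before $q$ then gives $\omega(h)\lesssim\epsilon_n$.

Write $\mathcal D_{ij}=\mathcal D(V_i,V_j)$. By Lemma 9, there is a grid value with $\rho^2\asymp\omega(h)+\epsilon_n$ such that $\rho^2\ge4\epsilon_n$ and $t_{ij}\le h$ implies $\mathcal D_{ij}\le\rho$. These constants do not involve $C_*$. For $C_*$ large, (8) and Lemma 9 show that $\mathcal D_{ij}\le32\rho$ implies $t_{ij}\le mh$.

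*Pruning.* We show by induction that the current graph contains all pairs with $\mathcal D_{ij}\le\rho$, and only pairs with $\mathcal D_{ij}\le R$. This holds for $R=1$. By (E1), the statistic in (1) is within $\rho^2$ of
$$
\langle\varphi_{V_i}-\varphi_{V_j},\ \varphi_{V_{i'}}-\varphi_{V_{j'}}\rangle_{L^2(\mu)} .
$$
If $\mathcal D_{ij}\le\rho$, the statistic is at most $3\rho R+\rho^2\le4\rho R$, and the edge is kept. If $\mathcal D_{ij}>R/2$, use (E2) to choose $i',j'\notin\{i,j\}$ with $\mathcal D_{ii'},\mathcal D_{jj'}\le\rho$. The statistic is then at least
$$
\mathcal D_{ij}(\mathcal D_{ij}-2\rho)-\rho^2\ge7\rho R-\rho^2>4\rho R,
$$
and the edge is deleted. This completes the induction.

At termination $R<32\rho$. So $H_\rho$ contains all pairs with $t_{ij}\le h$, and only pairs with $t_{ij}\le mh$. The latter gives the first inequality in (7). For the second, cut the path from Assumption 1(ii) into pieces of length at most $h/2$. Replace each interior cut point by a position within $h/4$ of it, using (E2). ∎

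From now on, use this $\rho$ and work on $\mathcal A$. In an ordinary tile $S\subset I\times J$ of level $\ell$, fix a pair $(i_0,j_0)\in S$ and put
$$
t=t_{i_0j_0},\qquad k=nt^d,\qquad \tau=t/m^2,\qquad \operatorname{drop}(s)=\varphi(s-\tau/2)-\varphi(s+\tau/2).
$$
By (7),
$$
cg\ell h\le t\le2g\ell mh,\qquad t_{ii_0},\,t_{jj_0}\le2\ell mh\le Cmt/g\quad(i\in I,\ j\in J). \tag{9}
$$
In particular, $\tau\ge h$, $k\ge m^d$, and $|t_{ij}-t|\le\tau/2$ on $I\times J$. By (E3), $|I|,|J|\lesssim k$.

### B.4 The latent distance is almost linear in the features

**Proposition 11.** *After removing from $\mathcal A$ an $\mathcal F$-measurable event of probability at most $n^{-2}$, the following holds for every ordinary tile with $\operatorname{drop}(t)>1/n$. There are parameters $(K,K',\theta,\Lambda)$ in Step 3, a number $\lambda\in[c\operatorname{drop}(t),1]$, a vector $\|w^*\|\le1$ and numbers $\alpha_i\ge0$ such that*
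$$
\Big|\frac{t-t_{ij}}{\beta t}-\langle w^*,\Phi_{ij}\rangle\Big|\le\frac1n+\alpha_i+\alpha_j\ \text{ on }I\times J,\qquad \sum_{i\in I\cup J}\alpha_i^2\le\lambda^{-2}.
$$

*Proof.* **1. A distance at which the link varies regularly.** If $t\le r_0+\tau$, start from $s=t$. Otherwise the link is of type (b), and $\operatorname{drop}(t)\le\kappa\lambda_0\tau$. In that case, start from some $s\in[r_0/2,r_0]$ with $\operatorname{drop}(s)\ge c\lambda_0\tau$, which exists by the pigeonhole principle. In both cases $s\asymp t$ and $\operatorname{drop}(s)\ge c\operatorname{drop}(t)\ge c/n$.

Put $\bar\tau=m^{3/2}\tau=t/\sqrt m$. Suppose that $\varphi(s-\bar\tau)-\varphi(s+\bar\tau)>m^3\operatorname{drop}(s)$. Cover $[s-\bar\tau,s+\bar\tau]$ by at most $3m^{3/2}$ intervals of length $\tau$ centered in it. One center $s'$ has $\operatorname{drop}(s')\ge m\operatorname{drop}(s)$. Replace $s$ by $s'$ and repeat.

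Drops are at most one, so this stops after at most $L^2+1$ moves. The total displacement is $O(t/\sqrt m)$. The final $s$ therefore satisfies $s\asymp t$ and $s+\bar\tau\le r_1$. Put $\lambda=\operatorname{drop}(s)$. Rounding gives grid values $\theta,\Lambda$ with
$$
\theta\le\varphi\le\theta+\Lambda\ \text{ on }[s-\bar\tau,s+\bar\tau],\qquad \Lambda\le2m^3\lambda. \tag{10}
$$

**2. Smooth coordinates.** Let $x_0=V_{i_0}$. Choose $o$ with $|x_0o|=s$ and $B(o,cs)\subset\Omega$. Identify the tangent space at $x_0$ isometrically with $\mathbb R^d$ so that $o=\exp_{x_0}(se_1)$. Put
$$
u_1=e_1,\qquad u_l=\cos(m^{-2})e_1+\sin(m^{-2})e_l\quad(2\le l\le d).
$$
The matrix $U$ with rows $u_l$ satisfies $\|U^{-1}\|_{\rm op}\lesssim m^2$.

Fix a smooth radial probability density $\chi$ on $\mathbb R^d$, positive exactly on the open unit ball. Let $\pi_l$ be the density on $M$ of $\exp_{x_0}(su_l+\tau\xi)$, where $\xi\sim\chi$. It is supported in $B(o,C\tau)\subset\Omega$, and its derivatives of order $j$ are $O(\tau^{-d-j})$. With $x(z)=\exp_{x_0}z$, define
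$$
F_l(z)=\int\big(\varphi(|x(z)v|)-\theta\big)\pi_l(v)\,dv,\qquad \|z\|\le\tau .
$$

Change variables by $v=\Psi(z,\xi)=\exp_{x(z)}\xi$, identifying tangent spaces by parallel transport. Then
$$
F_l(z)=\int_{\|\xi\|<r_2}\big(\varphi(\|\xi\|)-\theta\big)\,\pi_l(\Psi(z,\xi))\operatorname{Jac}_\xi\Psi(z,\xi)\,d\xi .
$$
The link no longer depends on $z$, so all derivatives fall on smooth factors. The integrand is supported on a set of volume $O(\tau^d)$, on which (10) applies. By (G2),
$$
\|\nabla^jF_l(z)\|\lesssim\Lambda\tau^{-j}\qquad(0\le j\le L+1). \tag{11}
$$

If $\varphi$ is smooth, the gradient formula in (G2) gives
$$
\nabla F_l(0)=\int-\varphi'(\|\xi\|)\frac{\xi}{\|\xi\|}\,\tau^{-d}\chi\Big(\frac{\xi-su_l}\tau\Big)d\xi .
$$
By symmetry, this equals $\nu u_l$, where $\nu=\int\eta\,d(-\varphi)$ and
$$
\eta(r)=\int_{\|\xi\|=r}\frac{\xi_1}r\,\tau^{-d}\chi\Big(\frac{\xi-se_1}\tau\Big)dS(\xi).
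$$
The function $\eta$ is continuous, nonnegative and compactly supported. Mollifying $\varphi$ therefore extends the identity $\nabla F_l(0)=\nu u_l$ to every monotone link. Since $\eta\ge c/\tau$ on $[s-\tau/2,s+\tau/2]$, we have $\nu\gtrsim\lambda/\tau$.

Set $\sigma=\tau/m^5=t/m^7$ and
$$
\Xi(\zeta)=(\nu\sigma)^{-1}U^{-1}\big(F(\sigma\zeta)-F(0)\big),\qquad\text{where}\quad \|(\nu\sigma)^{-1}U^{-1}\|_{\rm op}\lesssim m^7/\lambda. \tag{12}
$$
Then $\Xi(0)=0$ and $\nabla\Xi(0)$ is the identity. By (10)–(12), for $\|\zeta\|\le1$ and $2\le j\le L+1$,
$$
\|\nabla^j\Xi(\zeta)\|\lesssim m^{10}m^{-5j}\le1 .
$$
By the inverse function theorem, $\Xi$ has an inverse on a ball of constant radius, with bounded derivatives up to order $L+1$. Construct $y(z)$ and $\Xi'$ in the same way around $V_{j_0}$, with the same $s,\theta,\Lambda$.

**3. Taylor expansion.** Put
$$
Q(\zeta,\zeta')=\big(t-|x(\sigma\zeta)\,y(\sigma\zeta')|\big)/\sigma .
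$$
Either $t\le r_0+\tau$ or $M=\mathbb R^d$. So (G2) and $\sigma\le t/m^7$ show that $Q$ has bounded derivatives up to order $L+1$ for $\|\zeta\|,\|\zeta'\|\le1$. Let $P$ be the degree-$L$ Taylor polynomial at zero of $Q\circ(\Xi^{-1},\Xi'^{-1})$. Its coefficients are bounded.

Write $V_i=x(\sigma\zeta_i)$ for $i\in I$, and $V_j=y(\sigma\zeta_j)$ for $j\in J$. By (9), $\|\zeta_i\|,\|\zeta_j\|\le Cm^8/g\le n^{-1/L}$. Hence
$$
\Big|\frac{t-t_{ij}}\sigma-P\big(\Xi(\zeta_i),\Xi'(\zeta_j)\big)\Big|\lesssim\frac1n. \tag{13}
$$

**4. The coordinates are almost affine in the features.** By (E2), some position is within $h$ of $o$. Let $K$ consist of the anchors in the $\hat t$-ball of radius $C'\tau/h$ around that vertex, with $C'$ large. By (7) and (E2), $K$ is nonempty and contains every anchor in the support of any $\pi_l$. Its positions lie in $B(o,Cm\tau)$.

Thus $|t_{ia}-s|\le\bar\tau$ on $I\times K$, and (10) gives $X_{ia}\in[\theta,\theta+\Lambda]$. Also $|K|\lesssim k$ by (E3). The true block is feasible in the program defining $Z$, so (E4) yields
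$$
\|\theta\mathbf 1\mathbf 1^\top+\Lambda Z-X_{I\times K}\|_{\rm op}\le2\|E_{I\times K}\|_{\rm op}+1\lesssim\sqrt{k\log n}. \tag{14}
$$

For $a\in A$, define $W_{la}=\pi_l(V_a)/(|A|f(V_a))$. These weights vanish outside $K$ and are at most $Cm^{2d}/k$. Hence $\|W_l\|\lesssim m^{2d}/\sqrt k$. We claim that, for $i\in I$,
$$
\Big|\sum_{a\in A}W_{la}(X_{ia}-\theta)-F_l(\sigma\zeta_i)\Big|\lesssim\frac{m^d\log n}{\sqrt k}. \tag{15}
$$
Indeed, $s,\theta,\pi_l$ depend only on $(V_{i_0},V_{j_0})$. Given the positions in $T$, the summands are independent and lie in $[0,C/(n\tau^d)]$. Their total mean is $F_l(\sigma\zeta_i)\le1$, and $n\tau^d=k/m^{2d}\ge1$. Apply Bernstein's inequality, with a union bound over $l$ and all $i_0,j_0,i\in T$ for which $\tau\ge h$, $\operatorname{drop}(t)>1/n$ and $t_{ii_0}\le\tau$. Outside an event of probability $n^{-2}$, this proves (15) however the tiles were chosen.

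Put
$$
\widehat F_{il}=\Lambda\sqrt{|K|}\,\langle W_l,\psi_i\rangle,\qquad \widehat\Xi_i=(\nu\sigma)^{-1}U^{-1}\big(\widehat F_i-F(0)\big).
$$
Equations (14) and (15) give $\sum_{i\in I}\|\widehat F_i-F(\sigma\zeta_i)\|^2\lesssim m^{4d}\log^2n$. Let $\beta_0=m^{2d+10}$ and $\alpha_i=\|\widehat\Xi_i-\Xi(\zeta_i)\|/\beta_0$. Define $K'$, $\widehat\Xi'_j$ and $\alpha_j$ likewise on $J$. By (12),
$$
\sum_{i\in I\cup J}\alpha_i^2\le Cm^{-6}\lambda^{-2}\log^2n\le\lambda^{-2}.
$$

By (10) and (12), each coordinate of $\widehat\Xi_i$ or $\widehat\Xi'_j$ is a fixed linear form in $3^{-1/2}(1,\psi_i,\psi'_j)$, of norm at most $C\beta_0$. So is the constant $1$. Each monomial of $P$ is a product of exactly $L$ such forms. Therefore
$$
P(\widehat\Xi_i,\widehat\Xi'_j)=\langle w^\circ,\Phi_{ij}\rangle,\qquad\|w^\circ\|\lesssim\beta_0^L,
$$
with $w^\circ$ independent of $(i,j)$. On the ball of radius $C\beta_0$, the polynomial $P$ is $C\beta_0^{L-1}$-Lipschitz. Together with (13), this gives
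$$
\Big|\frac{t-t_{ij}}\sigma-\langle w^\circ,\Phi_{ij}\rangle\Big|\lesssim\frac1n+\beta_0^L(\alpha_i+\alpha_j).
$$
Divide by $m^7\beta=m^{7+L}\beta_0^L$, and take $w^*=w^\circ/(m^7\beta)$. ∎

### B.5 Proof of Theorem 3

Let $\mathcal A$ now denote the smaller event from Proposition 11.

**One ordinary tile.** Take $b=\lceil\sqrt k\rceil$. Since $|S|\lesssim k^2$, there are $O(k^{3/2})$ groups. If $\operatorname{drop}(t)\le1/n$, the entries of $X$ on the tile differ by at most $1/n$, so any candidate has bias at most one.

Otherwise, use the parameters from Proposition 11. Put $z_{ij}=(t-t_{ij})/(\beta t)$. Let $u(z)$ be the value of $\varphi$ at the projection of $t-\beta tz$ onto $[t-\tau/2,t+\tau/2]$. Then $X_{ij}=u(z_{ij})$, and $u$ is non-decreasing with total variation $\operatorname{drop}(t)\lesssim\lambda$. Conditionally on $\mathcal F$, Proposition 2 applies with
$$
\delta=\frac2{\lambda\sqrt k},\qquad \delta_i=\delta+\alpha_i,\qquad \delta_{ij}=2\max(\delta_i,\delta_j).
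$$
Note that $\sum_{i\in I\cup J}\delta_i^2\lesssim\lambda^{-2}$.

Fix $i\in I$. By (E3) and $t_{ij}\le2t$, an interval of length $12\delta_i$ contains at most $C(\beta k\delta_i+\log n)\lesssim\beta k\delta_i$ of the values $(z_{ij})_{j\in J}$. Integrating this count against $du$ gives
$$
\sum_{j\in J}\big[u(z_{ij}+6\delta_i)-u(z_{ij}-6\delta_i)\big]\lesssim\lambda\beta k\delta_i .
$$
The same holds with $I$ and $J$ exchanged. Charge each pair to the index with the larger of $\delta_i,\delta_j$. The sum in Proposition 2 is then at most $C\lambda\beta k\sum_i\delta_i^2\lesssim\beta k/\lambda$. Consequently,
$$
\mathbb E[\operatorname{Bias}\mid\mathcal F]\lesssim\sqrt k+\lambda\sqrt k\,\big(k+\beta k/\lambda\big)\lesssim\beta k^{3/2}.
$$
The size $\lambda$ of the drop has cancelled. In both cases the tile has a candidate, with $\mathcal F$-measurable parameters, such that
$$
\mathbb E[\operatorname{Cost}\mid\mathcal F]\lesssim\beta k^{3/2}\log^2n\lesssim\beta n^{3/2}t^d\log^2n. \tag{16}
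$$

**All ordinary tiles.** At a level $\ell$ that contains a tile, (9) gives $\ell h\lesssim1$. By (7), the centers are $c\ell h$-separated in $M$, so (G1) bounds the number of cells by $C(\ell h)^{-d}$. The two centers of a tile are within $Cg\ell mh$ of each other, so each cell belongs to at most $C(gm)^d$ tiles. There are $O(\log n)$ levels. By (9) and (16), the total conditional expected cost is at most
$$
C\beta(gm)^{2d}n^{3/2}\log^3n. \tag{17}
$$

**The central tile.** Its pairs satisfy $t_{ij}\le r:=gmh$. Its bias is at most the squared error of the constant $\varphi(r)$ on these pairs. Since $r$ is deterministic, (G1) gives
$$
\mathbb E[\mathbf 1_{\mathcal A}\operatorname{Bias}]\lesssim n^2\int_0^r\big(\varphi(t)-\varphi(r)\big)^2t^{d-1}dt\le n^2\min\big(r^d,\omega(r)\big).
$$
If $h=h_0$, this is $O(n(gm^2)^d)$. Otherwise, Lemma 10 and (4) bound it by $Cn^2(gm)^2\epsilon_n$. Both bounds, and the penalty for this one group, are dominated by (17).

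**Conclusion.** Apply Lemma 8. The exceptional events have probability $O(n^{-2})$, and the squared error never exceeds $n^2$. Summing over the three anchor sets,
$$
\mathbb E\|\widehat X-X\|_F^2\lesssim\beta(gm)^{2d}n^{3/2}\log^3n\lesssim n^{3/2+19d/L}.
$$
Take $L\ge10d\max(1,1/\varepsilon)$. ∎

## C Proof of Theorem 5

Write $\lambda=1/(2(D+2)^2)$. By (G1), we can choose the constant in $r$ so that
$$
p:=\sup_{x\in\Omega}\mu(B(x,r))\le n^{-1/2},\qquad \mathbb P(t_{12}\le r)\gtrsim n^{-1/2}.
$$
Schramm and Wein [17, Theorem 2.2] show that, under additive standard Gaussian noise, every polynomial $P$ of degree at most $D$ satisfies
$$
\mathbb E\big(P(Y)-X_{12}\big)^2\ge\mathbb EX_{12}^2-\sum_{|\alpha|\le D}\frac{\operatorname{cum}_\alpha^2}{\alpha!}.
$$
Here $\alpha$ ranges over loopless multigraphs on $[n]$. The quantity $\operatorname{cum}_\alpha$ is the joint cumulant of $X_{12}$ and the entries of $X$ indexed by the edges of $\alpha$, with multiplicity.

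By independence of the positions, the cumulant vanishes unless $\alpha$ together with the edge $12$ is connected. Suppose it is connected, that $\alpha$ has $q$ edges, and that it has $s\le q$ vertices outside $\{1,2\}$.

For a multiset $\mathcal S$ of edges, let $\operatorname{rk}\mathcal S$ be the size of a spanning forest. Integrating out leaves gives $\mathbb E\prod_{e\in\mathcal S}X_e\le\lambda^{|\mathcal S|}p^{\operatorname{rk}\mathcal S}$. In any partition of the $q+1$ edges, the ranks of the parts add up to at least $s+1$. The coefficients in the moment–cumulant formula have total modulus at most $(q+1)^{q+1}$. Hence
$$
|\operatorname{cum}_\alpha|\le(q+1)^{q+1}\lambda^{q+1}p^{s+1}.
$$
There are at most $n^s(q+2)^{2q}$ such multigraphs. Since $np^2\le1$ and $\lambda^2(D+2)^4=1/4$,
$$
\sum_{|\alpha|\le D}\frac{\operatorname{cum}_\alpha^2}{\alpha!}\le\lambda^2p^2\sum_{q\ge0}(q+1)^34^{-q}\lesssim\frac{\lambda^2}n .
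$$
As $\mathbb EX_{12}^2\gtrsim\lambda^2n^{-1/2}$, summing over the pairs proves the theorem. ∎

## D Proof of Theorem 6

**Upper bound.** Take a $1/n$-net of $\Omega$ of size $O(n^d)$. Let $\mathcal C$ be the set of matrices $(\tilde\varphi(|v_iv_j|))$ with all $v_i$ in the net and $\tilde\varphi$ non-increasing with values in $\{0,1/n,\dots,1\}$. Given the $v_i$, such a matrix is determined by $n$ initial segments of the list of pairs sorted by distance. So $\log|\mathcal C|\lesssim n\log n$.

Rounding the true positions and the true link gives $\widetilde X\in\mathcal C$ with
$$
|\widetilde X_{ij}-X_{ij}|\le1/n+\varphi\big((t_{ij}-2/n)_+\big)-\varphi(t_{ij}+2/n).
$$
Since $t_{ij}$ has a bounded density, $\mathbb E\|\widetilde X-X\|_F^2\lesssim n$.

Given the positions, with probability at least $1-e^{-s}$ every $X'\in\mathcal C$ satisfies
$$
|\langle E,X'-X\rangle|\le\tfrac14\|X'-X\|_F^2+2\big(s+\log(2|\mathcal C|)\big).
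$$
On this event, the least squares estimator over $\mathcal C$ has squared error at most $3\|\widetilde X-X\|_F^2+16(s+\log(2|\mathcal C|))$. Integrating over $s$ gives the upper bound.

**Lower bound.** Take $\varphi=\mathbf 1_{[0,r]}$ with $r=n^{-1/d}$, and let $X_1=(X_{1j})_{j\ge2}$. By (G1), $\mathbb E\|X_1\|^2\asymp1$ and $\mathbb E\|X_1\|^4\lesssim1$.

Reveal $V_2,\dots,V_n$ in addition to $Y$. The mutual information between $V_1$ and these data is at most $\frac12\mathbb E\|X_1\|^2\le C$. Let $V_1'$ be a conditionally independent draw from the posterior of $V_1$, and let $X_1'$ be its row. Balls of radius $2r$ have mass $O(1/n)$, so Fano's inequality gives $\mathbb P(|V_1V_1'|\le2r)\lesssim1/\log n$.

The rows $X_1$ and $X_1'$ have disjoint supports when $|V_1V_1'|>2r$. The Bayes risk for $X_1$ is therefore
$$
\mathbb E\|X_1\|^2-\mathbb E\langle X_1,X_1'\rangle\ge\mathbb E\|X_1\|^2-\big(\mathbb E\|X_1\|^4\;\mathbb P(|V_1V_1'|\le2r)\big)^{1/2}\ge c .
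$$
Summing over the rows gives $\mathbb E\|\widehat X-X\|_F^2\gtrsim n$ for every estimator. ∎
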